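# A SHORT PROOF THAT CROSS-VALIDATION SMOOTHS OUT INDEPENDENT COVARIATES IN CONDITIONAL DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Hall, Racine and Li (2004) showed that, in kernel estimation of a conditional density from mixed data, least-squares cross-validation smooths the relevant covariates optimally and smooths the irrelevant ones away. Their proof expands the criterion into degenerate U-statistics and bounds these by an iterated martingale argument. We give a proof that uses no such expansion. After centring, the criterion is exactly unbiased for mean integrated squared error, and its fluctuations are controlled by calculating the effect of adding one observation. As in the original work, the densities have two continuous derivatives, the response is bounded where the weight is positive, the irrelevant covariates are independent of all the other variables, and three nondegeneracy conditions hold. We correct some slips in the original statement, and state a bound on second derivatives that supplies a uniformity taken for granted there. The response bandwidth must be polynomially small and the others at most polynomially large. No lower bounds are needed, provided the criterion is well defined.

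KEYWORDS. Bandwidth choice, Burkholder's inequality, irrelevant covariates, kernel methods, leave-one-out, mixed data, stability.

SHORT TITLE. Cross-validation and stability.

## 1. INTRODUCTION

When the density of a response $Y$ is estimated conditionally on a vector $X$, each continuous component of $X$ slows the rate of convergence, whether or not it says anything about $Y$. A kernel estimator can avoid paying for an uninformative component by giving it a very large bandwidth. The difficulty is to know which components to treat in this way.

Hall, Racine and Li (2004), referred to below as HRL, proved that cross-validation finds them. Suppose that some components are independent of the response and of the remaining, relevant, components, and that $p_1$ of the relevant ones are continuous. Under smoothness and nondegeneracy conditions, the main result of HRL, their Theorem 4.1, says that the smoothing parameters of the irrelevant components tend to their largest possible values. The other parameters behave as though those components had been discarded, and the smallest mean integrated squared error is of size $n^{-4/(p_1+5)}$.

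The hard part is to show that the criterion is uniformly close to a deterministic function. HRL expand its random denominators and decompose the result into U-statistics of orders up to three. They bound high moments of these by a martingale recursion, in which the order of the moment is halved at each stage.

Our argument may be described informally as follows. Subtract from the criterion the value it would take if the estimator were replaced by the true density. The result is an average of $n$ losses, and its expectation is exactly the mean integrated squared error, $M$, for $n-1$ observations. Now add one observation. It brings its own loss, which is of order $M^{1/2}$ when $M$ is small. It also alters the other losses, in proportion to the weight it receives in each fit. Those weights have a bounded sum, and the total alteration is again of order $M^{1/2}$. One application of Burkholder's inequality then shows that the criterion fluctuates by about $(M/n)^{1/2}$. This is negligible relative to $M$, because $M$ exceeds $1/n$ by a power of $n$.

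That calculation, made in step (i) of section 5, replaces all the U-statistic theory. Two short counting arguments deal with extremely small bandwidths and with covariates far out in the tails. The only results we quote are Rosenthal's and Burkholder's inequalities.

Section 2 defines the estimator and the criterion, and section 3 treats mean squared error. Section 4 states the theorem and lists the ways in which the statement differs from that of HRL. Section 5 proves it. Formula numbers attributed to HRL refer to the manuscript version of their paper, which includes the proof.

Least-squares cross-validation is due to Rudemo (1982) and Bowman (1984). Stone (1984) established its optimality for density estimation without restricting the bandwidths. Relatives of the HRL theorem have been given by Hall, Li and Racine (2007) for regression and by Li, Lin and Racine (2013) for conditional distribution functions. Conn and Li (2017) obtain rates for $K$-fold cross-validation in regression, and Moriyama (2026) obtains rates for diverging deterministic bandwidth matrices. We know of no other proof of the HRL theorem itself.

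The study of leave-one-out estimates through the effect of one observation goes back at least to Devroye and Wagner (1979); see also Efron and Stein (1981), Bousquet and Elisseeff (2002) and the survey by Lei (2025). Closest to our method are Celisse and Mary-Huard (2015) and Celisse and Guedj (2016), who bound high moments in this way. The general bound in the latter paper adds the norms of the changes in the individual losses. That is too costly here, since most of the changes are zero, and so we sum them before taking norms. Removing a random denominator by multiplication, and combining high moments with a polynomially fine grid, are devices used by Härdle and Marron (1985). The centring of the criterion, and the variance ratio $\tau$ that detects irrelevant components, come from HRL.

## 2. THE ESTIMATOR AND THE CROSS-VALIDATION CRITERION

Let $Z_i=(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, where $Y$ is real and $X=(X^{\rm c},X^{\rm d})$ has $p$ continuous and $q$ discrete components. The $l$th discrete component takes values in $\{0,\dots,r_l-1\}$. Write $f$ and $m$ for the densities of $(X,Y)$ and $X$, and put $g(y|x)=f(x,y)/m(x)$. Integrals over $x$ include summation over $x^{\rm d}$.

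The smoothing parameters form a vector $\theta=(h,h_1,\dots,h_p,\lambda_1,\dots,\lambda_q)$, with positive bandwidths and $0\le\lambda_l\le(r_l-1)/r_l$. Put $\rho_l=\lambda_l/\{(1-\lambda_l)(r_l-1)\}\in[0,1]$ and $L_j(y)=h^{-1}L\{(y-Y_j)/h\}$, and define

$$
k(x,u)=\prod_{l=1}^pK\Big(\frac{x^{\rm c}_l-u^{\rm c}_l}{h_l}\Big)\prod_{l:\,x^{\rm d}_l\ne u^{\rm d}_l}\rho_l\,,\qquad
\hat g(y|x)=\frac{\sum_jk(x,X_j)\,L_j(y)}{\sum_jk(x,X_j)}\,,\tag{2.1}
$$

where $0/0=0$. This is the estimator of HRL, with common factors cancelled.

Given a weight function $w$, put $d\nu=w(x^{\rm c})\,m(x)\,dx$ and $w_i=w(X_i^{\rm c})$, and let

$$
{\rm MISE}=\iint E\{\hat g(y|x)-g(y|x)\}^2\,dy\,d\nu\,.
$$

The cross-validation criterion is ${\rm CV}=\hat I_1-2\hat I_2$, where

$$
\hat I_1=\frac1n\sum_iw_i\int\hat g_{-i}(y|X_i)^2\,dy\,,\qquad \hat I_2=\frac1n\sum_iw_i\,\hat g_{-i}(Y_i|X_i)\,,
$$

and $\hat g_{-i}$ is computed without $Z_i$. Thus $\hat g_{-i}(\cdot|X_i)=\sum_{j\ne i}W_{ij}L_j$, with $W_{ij}=k(X_i,X_j)/\sum_{j'\ne i}k(X_i,X_{j'})$. We call CV *well defined* at $\theta$ if these denominators are positive whenever $w_i>0$.

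Let $\mathcal S={\rm supp}\,w\times{\rm supp}\,X^{\rm d}$. Let $\bar X$ consist of the first $p_1$ continuous and first $q_1$ discrete components of $X$, which we call relevant, and let $\tilde X$ consist of the others. We assume that:

> $f$ and $m$ are twice continuously differentiable in their continuous arguments; $w$ is continuous, nonnegative, compactly supported and not identically zero; $m$ is bounded away from zero on $\mathcal S$; for a compact interval $\mathcal I_0$, $f(x,y)=0$ when $x\in\mathcal S$ and $y\notin\mathcal I_0$; and the second derivatives of $f$ in $x^{\rm c}$ are bounded, uniformly in $y$, on a neighbourhood of $\mathcal S$; (2.2)

> $K$ and $L$ are symmetric, Hölder-continuous probability densities with compact support, and $K(0)>0$; (2.3)

> $\tilde X$ is independent of the pair $(\bar X,Y)$. (2.4)

Bars and tildes will always refer to relevant and irrelevant components. Thus $k=\bar k\,\tilde k$, $f=\bar f\,\tilde m$, $m=\bar m\,\tilde m$ and $g=\bar f/\bar m$, and $\bar f$ and $\bar m$ inherit the smoothness in (2.2).

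Throughout, $n$ is large, and $c$ and $C$ are positive constants that do not depend on $n$, $\theta$, $x$ or $y$. For $s\ge2$ write $\|\zeta\|_s=(E|\zeta|^s)^{1/s}$; constants in moment bounds may depend on $s$. If the $\zeta_i$ are independent and $|\zeta_i|\le b$, Rosenthal's inequality gives

$$
\Big\|\sum(\zeta_i-E\zeta_i)\Big\|_s\le C\Big\{\Big(\sum E\zeta_i^2\Big)^{1/2}+b\Big\}.\tag{2.5}
$$

If the $\zeta_i$ are martingale differences, Burkholder's and Minkowski's inequalities give

$$
\Big\|\sum\zeta_i\Big\|_s\le C\Big(\sum\|\zeta_i\|_s^2\Big)^{1/2}.\tag{2.6}
$$

See Hall and Heyde (1980, Theorems 2.12 and 2.10).

## 3. MEAN SQUARED ERROR

*3.1. Main result.* For $x\in\mathcal S$ put $\mu(x)=Ek(x,X)$ and $\gamma(y|x)=E\{k(x,X_1)L_1(y)\}/\mu(x)$. By (2.4) the irrelevant factors cancel from $\gamma$. If $U_0$ has density $L$, and $U_1,\dots,U_{p_1}$ have density $K$, all being independent, then

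$$
\gamma(y|x)=\frac{\sum_u\bar\rho(u)\,E\bar f(\bar x^{\rm c}-U^h,u,y-hU_0)}{\sum_u\bar\rho(u)\,E\bar m(\bar x^{\rm c}-U^h,u)}\,.\tag{3.1}
$$

Here $U^h=(h_1U_1,\dots,h_{p_1}U_{p_1})$, $u$ ranges over values of $\bar X^{\rm d}$, and $\bar\rho(u)$ is the product of those $\rho_l$ for which $u_l\ne x_l^{\rm d}$. Formula (3.1) extends $\gamma$ continuously to zero bandwidths. It depends on $\theta$ only through

$$
z=(z_0,\dots,z_{p_1+q_1})=(h^2,h_1^2,\dots,h_{p_1}^2,\lambda_1,\dots,\lambda_{q_1})\,.
$$

Put $\kappa=\int K^2$, $\kappa_L=\int L^2$, $\kappa_2=\int t^2K(t)\,dt$ and $\kappa_{L2}=\int t^2L(t)\,dt$. Let subscripts $00$ and $ll$ denote second derivatives in $y$ and $x_l^{\rm c}$. Define

$$
\psi_0=\frac{\kappa_{L2}\bar f_{00}}{2\bar m}\,,\qquad
\psi_l=\frac{\kappa_2(\bar f_{ll}-g\,\bar m_{ll})}{2\bar m}\quad(1\le l\le p_1),
$$

$$
\psi_{p_1+l}=\frac{\sum_u\{\bar f(\bar x^{\rm c},u,y)-g\,\bar m(\bar x^{\rm c},u)\}}{(r_l-1)\,\bar m}\quad(1\le l\le q_1),
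$$

the last sum being over those $u$ that differ from $\bar x^{\rm d}$ in the $l$th place only. With $Q(z)=\iint(\sum_lz_l\psi_l)^2\,dy\,d\nu$, put

$$
\bar\chi(a,b)=Q(a_0^2,\dots,a_{p_1}^2,b_1,\dots,b_{q_1})+\frac{\kappa^{p_1}\kappa_L}{a_0\cdots a_{p_1}}\int\frac{d\nu}{\bar m}\,,\qquad\chi^0=\inf\bar\chi\,,\tag{3.2}
$$

where all arguments are nonnegative. The irrelevant components enter through the ratio $\tau(x)=E\tilde k(x,X)^2/\{E\tilde k(x,X)\}^2\ge1$.

The following are conditions (4.3), (4.6) and (4.5) of HRL:

> $\bar\chi$ has a unique minimiser $(a^0,b^0)$, and its components are finite; (3.3)

> when $h=0$, $\gamma=g$ on $\mathcal S\times\mathbb R$ only if $z=0$; (3.4)

> for irrelevant bandwidths in $(0,\infty]$, $\tau(x)=1$ for some $x\in\mathcal S$ only if $h_l=\infty$ for all $l>p_1$ and $\lambda_l=(r_l-1)/r_l$ for all $l>q_1$. (3.5)

Fix $0<\epsilon<1/(p+5)$ and $C_0\ge1$. Let $\Theta_n$ be the set of $\theta$ for which $h\le n^{-\epsilon}$ and every $h_l\le n^{C_0}$, and put $\delta_n=n^{-4/(p_1+5)}$. Call a sequence $\theta\in\Theta_n$ *optimal* if

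$$
\begin{gathered}
n^{1/(p_1+5)}h\to a_0^0\,,\qquad n^{1/(p_1+5)}h_l\to a_l^0\ \ (l\le p_1)\,,\qquad h_l\to\infty\ \ (l>p_1)\,,\\
n^{2/(p_1+5)}\lambda_l\to b_l^0\ \ (l\le q_1)\,,\qquad\lambda_l\to(r_l-1)/r_l\ \ (l>q_1)\,.
\end{gathered}\tag{3.6}
$$

**Theorem 3.1.** *Assume* (2.2)–(2.4) *and* (3.3)–(3.5). *Then* $\delta_n^{-1}\inf_{\Theta_n}{\rm MISE}\to\chi^0$, *and a sequence in* $\Theta_n$ *satisfies* $\delta_n^{-1}{\rm MISE}\to\chi^0$ *if and only if it is optimal.*

*3.2. Proof of Theorem 3.1.* Define

$$
J=\prod_{l=1}^p\min(h_l,1)\,,\qquad N=nJ\,,\qquad v=(Nh)^{-1}\,,\qquad\beta=\min(|z|,1)\,.
$$

Think of $N$ as the local sample size, $v$ as the order of variance and $\beta$ as the order of bias. Let $\mathcal T_n=\{\theta\in\Theta_n:v\le n^{\epsilon/2}\}$. On $\mathcal T_n$ we have $N\ge n^{\epsilon/2}$ and $v\ge n^{\epsilon-1}$, and all bandwidths exceed $n^{-2}$.

By continuity there is $c_0\in(0,\frac12)$ such that, for $x\in\mathcal S$,

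$$
k(x,u)\ge c\ \text{ and }\int_{\mathcal I_0}f(u,y)\,dy\ge c\quad\text{if }u^{\rm d}=x^{\rm d}\text{ and all }|u_l^{\rm c}-x_l^{\rm c}|\le c_0\min(h_l,1)\,.\tag{3.7}
$$

In particular $\mu\ge cJ$ on $\mathcal S$. Since $\nu$ has a bounded, compactly supported density, we also have

$$
k\le C\,,\qquad\nu\{x:k(x,u)>0\}\le CJ\quad\text{for every }u\,.\tag{3.8}
$$

Our assumptions do not restrict the size of $f$ far from $\mathcal S$, so we introduce a truncation. Call $Z_j$ *remote* if $|\bar X_j^{\rm c}|>R$, where $R_0\le R\le\infty$. Let $\hat g_R$ and $\gamma_R$ result from replacing $L_j$ by zero when $Z_j$ is remote, leaving denominators unchanged. Choose $R_0$ so large that no $u$ in (3.7) is remote, and that the replacement has no effect on $\mathcal S$ when $|z|\le1$.

Fix a compact interval $\mathcal I$ containing $\mathcal I_0$ in its interior. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathcal I)$, and put $M_R=\int E\|\hat g_R-g\|^2d\nu$. Note that ${\rm MISE}\ge M_\infty$. All bounds in this section are uniform in $R$.

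*Step (i): Bias and variance.* Write $k_j=k(x,X_j)$, and put

$$
B=\int\|\gamma_R-g\|^2\,d\nu\,,\qquad V=\int\frac{E(k_1^2\|L_1\|^2)}{n\mu^2}\,d\nu\,.
$$

We show that, uniformly on $\mathcal T_n$,

$$
V\ge cv\,,\qquad M_R=\{1+o(1)\}(B+V)\,.\tag{3.9}
$$

We have $\|L_1\|^2\le\kappa_L/h$, with equality if $Y_1\in\mathcal I_0$ and $Z_1$ is not remote. Hence (3.7) gives $V\ge cJ(nh)^{-1}\int\mu^{-2}d\nu$. By (3.8), $\int\mu\,d\nu\le CJ$, and so Jensen's inequality yields $V\ge cv$.

Next fix $x\in\mathcal S$, and put $e=\hat g_R-g$ and $A=(n\mu)^{-1}\sum_jk_j$. Then

$$
Ae=(n\mu)^{-1}\sum_jk_j(L_j-g)\,,\qquad\|A-1\|_s\le CN^{-1/2}\,,\tag{3.10}
$$

the inequality coming from (2.5). The summands are independent, so

$$
E(A^2\|e\|^2)=(1-n^{-1})\|\gamma_R-g\|^2+(n\mu^2)^{-1}E(k_1^2\|L_1-g\|^2)\,.
$$

As $g$ is bounded on $\mathcal S$, $\|L_1-g\|^2=\|L_1\|^2+O(1)$, and the $O(1)$ term contributes $O(1/N)=o(v)$. To remove the factor $A^2$, split according to whether $|A-1|\le N^{-1/4}$. Using $\|e\|^2\le C/h$, and (3.10) with $s$ large, we obtain

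$$
E(|A^2-1|\,\|e\|^2)\le3N^{-1/4}E\|e\|^2+Ch^{-1}N^{-2}\,.
$$

The last term is $o(v)$, and (3.9) follows. The same proof applies if $\mathcal I$ is replaced by $\mathbb R$, or if only $n-1$ observations are used.

*Step (ii): Small $z$.* Let $z\to0$, so that $\gamma_R=\gamma$. Taylor expansion of (3.1) gives, uniformly on $\mathcal S\times\mathcal I$,

$$
\gamma-g=\sum_lz_l\psi_l+o(|z|)\,.\tag{3.11}
$$

Also $E\bar k_1\sim h_1\cdots h_{p_1}\bar m$ and $E(\bar k_1^2\|L_1\|^2)\sim\kappa^{p_1}\kappa_Lh^{-1}h_1\cdots h_{p_1}\bar m$, uniformly on $\mathcal S$. By (2.4), therefore,

$$
V=\{1+o(1)\}\,\frac{\kappa^{p_1}\kappa_L}{nhh_1\cdots h_{p_1}}\int\frac\tau{\bar m}\,d\nu\,,\tag{3.12}
$$

whatever the irrelevant parameters may be.

Suppose $Q$ vanished at a nonzero vector with nonnegative components. Adding that vector to the argument of $Q$ at the minimiser of (3.2) would leave $Q$ unchanged and would not increase the second term. This contradicts (3.3). Hence $Q(z)\ge c|z|^2$, and by (3.11), $B\sim Q(z)$ as $z\to0$.

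*Step (iii): Other values of $z$.* We show that

$$
M_R\ge c(\beta^2+v)\quad\text{on }\mathcal T_n\,.\tag{3.13}
$$

By steps (i) and (ii) it suffices to bound $B$ away from zero when $|z|\ge\eta$, for each fixed $\eta>0$. Put $D=\iint|\gamma-g|\,dy\,d\nu$. Both $\gamma$ and $g$ are densities in $y$, and $\gamma_R\le\gamma$, so

$$
D=2\int\!\!\int_{\mathcal I}(g-\gamma)_+\,dy\,d\nu\le2\int\!\!\int_{\mathcal I}(g-\gamma_R)_+\,dy\,d\nu\le CB^{1/2}.
$$

Suppose, then, that $D\to0$ along a sequence for which $h\to0$ and $|z|\ge\eta$. If $z$ has a finite limit point, (3.1) and Fatou's lemma contradict (3.4). So we may suppose that $h_l\to\infty$ for some $l\le p_1$.

By step (ii), $\psi_l$ does not vanish identically where $w>0$, and so $g$ is not locally constant in $x_l^{\rm c}$ there. Thus there are a ball $\mathcal O$, with $x^{\rm d}$ fixed, and a shift $t$ of the $l$th coordinate, such that $wm\ge c$ on $\mathcal O$ and $\mathcal O+t$, and

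$$
\int_{\mathcal O}\int|g(y|x)-g(y|x+t)|\,dy\,dx>0\,.
$$

On the other hand,

$$
\int_{\mathcal O}\int|\gamma(y|x)-\gamma(y|x+t)|\,dy\,dx\le\int_{\mathcal O}\frac{2E|k(x,X)-k(x+t,X)|}{\mu(x)}\,dx\to0\,.
$$

Indeed, the $l$th factor of $k$ changes by $o(1)$ uniformly, the product of the other factors has integral $O(J)$ over $\mathcal O$, and $\mu\ge cJ$. These two displays are incompatible with $D\to0$, which proves (3.13).

*Step (iv): Minimisation.* We claim that, along any sequence or subsequence in $\mathcal T_n$,

$$
\limsup M_\infty/\delta_n\le\chi^0\ \Longrightarrow\ \text{(3.6)}\ \Longrightarrow\ M_\infty/\delta_n\to\chi^0\,.\tag{3.14}
$$

Either hypothesis implies $z\to0$, the first by (3.13). Write $h=a_0n^{-1/(p_1+5)}$, $h_l=a_ln^{-1/(p_1+5)}$ and $\lambda_l=b_ln^{-2/(p_1+5)}$ for the relevant parameters. Steps (i) and (ii) give

$$
\frac{M_\infty}{\delta_n}=\{1+o(1)\}\Big\{\bar\chi(a,b)+\frac{\kappa^{p_1}\kappa_L}{a_0\cdots a_{p_1}}\int\frac{\tau-1}{\bar m}\,d\nu\Big\}.
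$$

Under (3.6), $\tau\to1$ uniformly on $\mathcal S$ by bounded convergence, and the second implication follows.

For the first, note that $\bar\chi$ has compact sublevel sets, since $Q(z)\ge c|z|^2$. As $\tau\ge1$, (3.3) forces $(a,b)\to(a^0,b^0)$ and $\int(\tau-1)\,d\nu\to0$. Take any subsequence along which the irrelevant parameters converge, infinite limits being allowed. If an irrelevant bandwidth tended to zero, we would have $\tau\ge1/P\{\tilde k(x,X)>0\}\to\infty$, which Fatou's lemma excludes. So $\tau$ converges pointwise to its value at the limiting parameters, and by Fatou's lemma that value is 1 for $\nu$-almost all $x$. Condition (3.5) identifies the limit, completing (3.14).

Next we show that, along an optimal sequence,

$$
{\rm MISE}-M_\infty=o(\delta_n)\,.\tag{3.15}
$$

Results (3.9) and (3.12) hold with $\mathbb R$ in place of $\mathcal I$, so it is enough to prove that $\iint_{y\notin\mathcal I}\gamma^2\,dy\,d\nu=o(|z|^2)$. Let $w(x^{\rm c})>0$. Taylor expansion of (3.1) in $\bar x^{\rm c}$, using the last clause of (2.2), gives $\gamma\le C|z|$ for $y\notin\mathcal I$. Each $\psi_l$ integrates to zero over $\mathcal I$, because near $x$ the function $\bar f$ is supported in $\mathcal I_0$ and integrates to $\bar m$. Hence (3.11) gives $\int_{y\notin\mathcal I}\gamma\,dy=\int_{\mathcal I}(g-\gamma)\,dy=o(|z|)$. Multiplying the two bounds proves (3.15), for $n-1$ observations as well as for $n$.

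It remains to exclude $\Theta_n\setminus\mathcal T_n$. Let $N_x$ be the number of $j$ with $k_j>0$. Since $L\ge0$, and the weights in $\hat g$ sum to 1,

$$
\int\hat g(y|x)^2\,dy\ge\frac{\kappa_L}{hN_x}\quad\text{if }N_x\ge1\,.\tag{3.16}
$$

If $hN_x$ is below a suitable constant, it follows that either $\hat g=0$ or $\int\hat g^2\ge4\int g^2$. In both cases $\int(\hat g-g)^2\ge\int g^2\ge c$. By (3.8), $\int E(hN_x)\,d\nu\le C/v\le Cn^{-\epsilon/2}$ outside $\mathcal T_n$, and so ${\rm MISE}\ge c$ there. Together with (3.14) and (3.15), this proves Theorem 3.1.

## 4. OPTIMALITY OF CROSS-VALIDATION

**Theorem 4.1.** *Assume* (2.2)–(2.4) *and* (3.3)–(3.5). *Let* $\Theta_n'\subseteq\Theta_n$ *be nonrandom sets containing an optimal sequence, and let* $\hat\theta$ *minimise* CV *over those points of* $\Theta_n'$ *at which it is well defined. Then* $\hat\theta$ *satisfies* (3.6), *with each limit holding in probability, and* $n^{4/(p_1+5)}\inf_{\Theta_n'}{\rm MISE}\to\inf\bar\chi$.

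One may take $\Theta_n'=\Theta_n$, which requires no knowledge of which components are relevant. HRL search over the smaller set in which all bandwidths exceed $n^{-C_0}$ and

$$
hh_1\cdots h_{p_1}\ge n^{\epsilon-1}\,,\qquad n^{\epsilon-1}\le hh_1\cdots h_{p_1}\prod_{l>p_1}\min(h_l,1)\le n^{-\epsilon}\,.
$$

Every optimal sequence eventually meets these constraints, so their search set is covered.

The proof uses minimality only through the inequality ${\rm CV}(\hat\theta)\le{\rm CV}(\theta^0)+o_p(\delta_n)$, for one optimal sequence $\theta^0$. It therefore covers approximate minimisers. It also permits the requirement of HRL that the denominator in (2.1) be positive throughout $\mathcal S$, since by (5.1) below $\theta^0$ meets that requirement with probability tending to 1.

Our formulation differs from that of HRL in the following further respects.

(a) Their condition (4.1) lists two pairwise independence statements. Their proof factorises the joint density, which requires (2.4).

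(b) Their condition (3.2) mentions derivatives in $x^{\rm c}$ only, although $\bar\chi$ involves derivatives in $y$. Nor does it include the last clause of (2.2). They instead assert that Taylor remainders are uniform in $y$, and that clause supplies the part of this assertion which we need. It is automatic when $Y$ is bounded, and we use it only for (3.15).

(c) Uniqueness of the minimiser and the bound $h_l\le n^{C_0}$ are their (4.3) and (4.8). Both are in force in their proof, though not listed in their theorem. Their (4.4) amounts to $w\not\equiv0$.

(d) The limit that they print as $\inf\chi$ should be $\inf\bar\chi$. Also, the weight $\bar w$ in their (4.2) should be obtained by integrating $wm/\bar m^2$, rather than $w/m$, over the irrelevant components. With this correction their $\bar\chi$ is our (3.2). The two weights are proportional, and give the same $(a^0,b^0)$, when $w$ is the product of a relevant and an irrelevant factor.

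(e) We take $0/0$ to be zero, since any other constant has infinite squared integral over $y$.

## 5. PROOF OF THEOREM 4.1

Let $\mathcal E$ be the event that

$$
\sum_{j\ne i}k(x,X_j)\ge cN\quad\text{for all }i,\text{ all }x\in\mathcal S\text{ and all }\theta\text{ with }N\ge n^{\epsilon/4}\,.\tag{5.1}
$$

For small enough $c$, the probability that $\mathcal E$ fails is smaller than any power of $n^{-1}$. To see why, note that each box in (3.7) contains a product of dyadic intervals of volume at least a constant multiple of $J$. Only polynomially many such products arise. The number of observations in any one of them is binomial, with mean at least a constant multiple of $N$. By (2.5) with $s$ large, it falls below half its mean with probability smaller than any power of $n^{-1}$.

On $\mathcal E$ we have $W_{ij}\le Ck(X_i,X_j)/N$ whenever $w_i>0$ and $N\ge n^{\epsilon/4}$. Sums over $i$ below are confined to indices with $w_i>0$, for which $Z_i\in\mathcal S\times\mathcal I_0$ almost surely.

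*Step (i): The effect of one observation.* Fix $R<\infty$ and $\theta\in\mathcal T_n$. In this step all estimators are truncated, and constants may depend on $R$. Let ${\rm CV}_R$ be the criterion for $\hat g_R$, with the integral over $y$ confined to $\mathcal I$. Put

$$
g_i=g(\cdot|X_i)\,,\qquad e_i=\hat g_{R,-i}(\cdot|X_i)-g_i\,,\qquad\xi_i(\phi)=\phi(Y_i)-\langle\phi,g_i\rangle\,.
$$

The quantity ${\rm CV}_0=n^{-1}\sum_iw_i\{\|g_i\|^2-2g_i(Y_i)\}$ does not depend on $\theta$, and

$$
F_n\equiv n({\rm CV}_R-{\rm CV}_0)=\sum_iw_i\{\|e_i\|^2-2\xi_i(e_i)\}\,.\tag{5.2}
$$

Since $\xi_i(e_i)$ has zero mean given all the data except $Y_i$, we see that $EF_n/n$ is exactly $M_R$ for a sample of size $n-1$.

Let $F_{n-1}$ be the sum in (5.2) computed from $Z_1,\dots,Z_{n-1}$, with the same $\theta$, and put $\sigma=\beta+v^{1/2}+v$. We shall prove that, for every $s\ge2$,

$$
\|F_n-F_{n-1}\|_s\le C(\sigma+\sigma^2)\,.\tag{5.3}
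$$

First we bound the error $e=\hat g_R-g$ at a point. Cancel the irrelevant factors from $\gamma_R$, and let $\bar J=\prod_{l\le p_1}\min(h_l,1)$. On $\mathcal S\times\mathcal I$ the numerator is at most $C\bar J$, because $\bar f$ is bounded on compact sets, and the denominator is at least $c\bar J$. So $\gamma_R\le C$ there, and with (3.11) this gives $|\gamma_R-g|\le C\beta$.

The summands of $Ae(y|x)$ in (3.10) are bounded by $Cv$, and their second moments total at most $Cv(\gamma_R+g)\le Cv$. Hence $\|Ae(y|x)\|_s\le C\sigma$, by (2.5). Considering $A\ge\frac12$ and $A<\frac12$ separately, we have $|e|\le2|Ae|+Ch^{-1}(A-1)^2$. Therefore, by (3.10),

$$
\|e(y|x)\|_s\le C\sigma\quad\text{on }\mathcal S\times\mathcal I\,.\tag{5.4}
$$

The same holds for samples of size $n-1$ or $n-2$. Conditioning on $Z_n$ and using Minkowski's inequality, we deduce that the $n$th term of (5.2) has $L^s$ norm at most $C(\sigma+\sigma^2)$.

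For $i<n$ let $e_i^*$ be the version of $e_i$ computed without $Z_n$. Updating a weighted mean gives $e_i=e_i^*+W_{in}d_i$, where $d_i=L_n-g_i-e_i^*$. The first $n-1$ terms of (5.2) therefore change by

$$
2\sum_{i<n}w_iW_{in}T_i+\sum_{i<n}w_iW_{in}^2\|d_i\|^2-2\sum_{i<n}w_iW_{in}\,\xi_i(L_n-g_i)\,,\tag{5.5}
$$

where $T_i=\langle L_n-g_i,e_i^*\rangle-\|e_i^*\|^2+\xi_i(e_i^*)$.

Put $\omega_i=w_ik(X_i,X_n)/N$. Given $X_n$, these variables are independent and at most $C/N$, and by (3.8) their sum has mean at most a constant $C_1$. Let $\mathcal E'=\mathcal E\cap\{\sum\omega_i\le C_1+1\}$, an event determined by the $X_j$. By (2.5), its complement has probability smaller than any power of $n^{-1}$. Since $|F_n-F_{n-1}|\le Cn/h\le Cn^3$ and $\sigma\ge1/n$, we may ignore that complement. On $\mathcal E'$ we have $w_iW_{in}\le C\omega_i$ and $W_{in}\le C/N$. We now take the three sums in (5.5) in turn.

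The functions $L_n$ and $g_i$ are nonnegative with integral at most 1, and $e_i^*$ is the error at $X_i$ of an estimator that uses neither $Z_i$ nor $Z_n$. So (5.4) and Minkowski's inequality give $E(|T_i|^s\,|\,Z_i,Z_n)\le C(\sigma+\sigma^2)^s$. By Hölder's inequality,

$$
E\Big\{1_{\mathcal E'}\Big(\sum\omega_i|T_i|\Big)^s\Big\}\le C\sum E(\omega_i|T_i|^s)\le C(\sigma+\sigma^2)^s\,.
$$

The second sum is at most $Cv$ on $\mathcal E'$, because $\|d_i\|^2\le C/h$.

In the third sum, condition on $X_1,\dots,X_n$ and $Y_n$. The terms are then independent and centred, and on $\mathcal E'$ they are bounded by $Cv$. As $g_i\le C$, their variances total at most $C\sum w_i^2W_{in}^2\|L_n-g_i\|^2\le Cv$. By (2.5) the sum has $L^s$ norm at most $C(v^{1/2}+v)$ on $\mathcal E'$. This proves (5.3).

Now write $F_n-EF_n$ as the sum of the martingale differences

$$
E(F_n|Z_1,\dots,Z_j)-E(F_n|Z_1,\dots,Z_{j-1})\,.
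$$

The $j$th difference is unaltered if we subtract from $F_n$ the statistic computed without $Z_j$. By symmetry, its $L^s$ norm is therefore at most $2\|F_n-F_{n-1}\|_s$. From (2.6) and (5.3),

$$
n^{-1}\|F_n-EF_n\|_s\le Cn^{-1/2}(\beta+v^{1/2}+v^2)\le Cn^{-\epsilon/2}(\beta^2+v)\,,
$$

where we used $n^{-1/2}\le n^{-\epsilon/2}v^{1/2}$ and $v\le n^{\epsilon/2}$. Since $s$ is arbitrary, Markov's inequality, (3.9) and (3.13) imply that

$$
{\rm CV}_R-{\rm CV}_0=\{1+o_p(1)\}\,M_R\,,\tag{5.6}
$$

uniformly on any nonrandom subset of $\mathcal T_n$ having polynomially many elements.

*Step (ii): Very small bandwidths.* We show that, with probability tending to 1,

$$
{\rm CV}>0\ \text{ wherever it is well defined in }\Theta_n\setminus\mathcal T_n\,.\tag{5.7}
$$

Let $0<\alpha<1$, and put

$$
\Delta_{ij}=\min(|Y_i-Y_j|,1)\prod_{l=1}^p\min(|X_{il}^{\rm c}-X_{jl}^{\rm c}|,1)\,,\qquad\Xi=n^{-2}\sum_{i\ne j}w_i\Delta_{ij}^{-\alpha}\,.
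$$

Because $wf$ is bounded and compactly supported, $E\Xi\le C$. This one variable counts neighbours for every $\theta$, since the pairs with $\Delta_{ij}\le t$ have total weight at most $n^2t^\alpha\Xi$.

If $W_{ij}>0$ then $\Delta_{ij}\le CJ$. Writing $N_i$ for the number of such $j$, we find from (3.16) and the Cauchy–Schwarz inequality that

$$
h\hat I_1\ge\frac{\kappa_L}n\sum_i\frac{w_i}{N_i}\ge\frac{\kappa_L(n^{-1}\sum w_i)^2}{n^{-1}\sum w_iN_i}\ge\frac{c\,(n^{-1}\sum w_i)^2}{nJ^\alpha\Xi}\,.
$$

If also $L_j(Y_i)>0$ then $\Delta_{ij}\le CJh$, and so $h\hat I_2\le Cn(Jh)^\alpha\,\Xi\,\max W_{ij}$.

On $\mathcal E$ we have $N^\alpha\max W_{ij}\le Cn^{\epsilon/4}$, by (5.1) if $N\ge n^{\epsilon/4}$ and trivially otherwise. Hence, uniformly in $v>n^{\epsilon/2}$,

$$
\hat I_2/\hat I_1\le O_p(1)\,n^{2-2\alpha}\,v^{-\alpha}N^\alpha\max W_{ij}=O_p\big(n^{2-2\alpha-\alpha\epsilon/2+\epsilon/4}\big)\,.
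$$

The exponent is negative for $\alpha$ close to 1, and (5.7) follows.

*Step (iii): Remote observations.* We show that on $\mathcal E$, for all $\theta\in\mathcal T_n$,

$$
{\rm CV}\ge{\rm CV}_R-C\Lambda(1+v)\,,\qquad\text{where }E\Lambda^2\le CP(|\bar X^{\rm c}|>R)\,.\tag{5.8}
$$

Here $\Lambda$ does not depend on $\theta$, and $C$ does not depend on $R$.

Truncation can only reduce $\hat I_1$. On $\mathcal E$ it reduces $\hat I_2$ by at most a constant multiple of

$$
G=n^{-1}\sum_iw_i\min(h^{-1},vN_i')\,,
$$

where $N_i'$ counts the remote $Z_j$ for which $|Y_i-Y_j|\le Ch$ and $\min(|X_{il}^{\rm c}-X_{jl}^{\rm c}|,1)\le C\min(h_l,1)$ for all $l$. Now $G$ depends on $\theta$ only through $h$ and the numbers $\min(h_l,1)$. Rounding these up into $\{1,\frac12,\frac14,\dots\}$ reduces $G/(1+v)$ by at most a bounded factor. So we may take $\Lambda$ to be the supremum of $G/(1+v)$ over such dyadic values.

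Condition on the indices and values of the remote observations, and let $n\pi$ be their number. The other observations remain independent, and $w$ times their density is bounded and compactly supported. Each summand in $G$ thus has mean at most $Cv\,n\pi\,hJ=C\pi$, and is at most $C/h$. Consequently $G$ has mean at most $C\pi$ and variance at most $C\pi/(nh)=C\pi Jv$. Bounding a supremum of squared deviations by their sum,

$$
E\Lambda^2\le C\,E\pi\,\Big\{1+\sum_{\rm dyadic}\frac{Jv}{(1+v)^2}\Big\}.
$$

As $h$ varies, $v$ runs through a geometric progression, so the sum of $v/(1+v)^2$ over $h$ is bounded. The sum of $J$ over the other $p$ arguments is $2^p$. This proves (5.8).

*Step (iv): Completion.* Let $\theta^0\in\Theta_n'$ be an optimal sequence. For large $n$ it lies in $\mathcal T_n$ and has $|z|\le1$, and on $\mathcal E$ the criterion is well defined there. At $\theta^0$ the difference ${\rm CV}-{\rm CV}_R$ is nonnegative, and by (3.15) it has mean $o(\delta_n)$. So (5.6) and (3.14) give

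$$
{\rm CV}(\hat\theta)\le{\rm CV}(\theta^0)={\rm CV}_0+\{\chi^0+o_p(1)\}\,\delta_n\,.\tag{5.9}
$$

By the law of large numbers, ${\rm CV}_0\to-\int\|g\|^2d\nu<0$. Hence (5.7) shows that $P(\hat\theta\in\mathcal T_n)\to1$.

Give $\mathcal T_n$ the coordinates $\log h$, $\log h_l$ and $\lambda_l$, which are all $O(\log n)$. By (2.3), $K(te^{-u})$ is Hölder continuous in $u$, uniformly in $t$, and the same is true with $L$ or $L*L$ in place of $K$. On $\mathcal E$ the denominators in CV exceed 1, and $h\ge n^{-2}$. So on $\mathcal E$, CV is Hölder continuous on $\mathcal T_n$, with a fixed exponent and a constant at most $n^C$.

There is therefore a nonrandom grid in $\mathcal T_n$, of polynomial size, whose nearest point $\theta'$ to $\hat\theta$ has the following properties with probability tending to 1. It is within $1/n$ of $\hat\theta$ in each coordinate, and $|{\rm CV}(\theta')-{\rm CV}(\hat\theta)|\le1/n$. Thus the upper bound in (5.9) holds for ${\rm CV}(\theta')$, and it suffices to prove (3.6) for $\theta'$.

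If $|z|>1$ at $\theta'$, then (3.13), (5.6) and (5.8) give

$$
{\rm CV}(\theta')-{\rm CV}_0\ge\{c-C\Lambda+o_p(1)\}(1+v)\,,
$$

with $c$ and $C$ not depending on $R$. Comparing this with (5.9), we obtain

$$
\limsup_{n\to\infty}P(|z|>1\text{ at }\theta')\le CP(|\bar X^{\rm c}|>R)\,.
$$

The left-hand side does not involve $R$, and so it equals zero.

If $|z|\le1$, remote observations receive no weight, so that ${\rm CV}\ge{\rm CV}_R$ and $M_R=M_\infty$. Then (5.6) and (5.9) yield

$$
M_\infty(\theta')/\delta_n\le\chi^0+o_p(1)\,.
$$

Every subsequence therefore has a further subsequence along which, almost surely, $\limsup M_\infty(\theta')/\delta_n\le\chi^0$. By (3.14), property (3.6) holds almost surely along it. Hence (3.6) holds in probability.

The assertion about MISE follows from Theorem 3.1, since $\theta^0\in\Theta_n'\subseteq\Theta_n$. This completes the proof.
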